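# Trained Classifiers as Scientific Instruments: The Uniform Sphere Is the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

A detector trained to measure a construct $U$ can misreport how $U$ correlates with a second construct $V$. Whitehill & Ramakrishnan (2019) quantified this risk by assuming that the detector's outputs are uniform on a sphere, and then observed that trained networks violate the assumption. We prove that their model is nevertheless the exact worst case for every rotation-equivariant training algorithm, provided the input has an $\ell$-dimensional spherically symmetric nuisance component. The detector and $V$ may be arbitrarily nonlinear. (1) We prove a sharp inequality for compact groups: if all nonzero orbits of a representation have dimension at least $D$, then every projection of a random point of a unit orbit onto at most $D+1$ dimensions is dominated, in convex order, by the corresponding projection of the uniform distribution on $\mathcal S^D$. (2) We deduce that the errors in a trained detector's correlations with up to $\ell$ constructs are jointly dominated by those of the uniform model with $\ell+2$ participants. Ridge regression attains equality. For linearly related constructs, the probability of a false correlation is at most $e$ times its value in that model. (3) We determine exactly the largest bias that can arise when the orientation of the error is confined to a set of given measure. This identifies the worst expanders of each measure in $SO(\ell)$.

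## 1. Introduction

Trained detectors let scientists measure stress, engagement and similar constructs at a scale that questionnaires cannot reach. Often all that is reported about such an instrument is its accuracy $q$, the correlation of its output with the construct $U$. What the scientist wants is the correlation $r$ between $U$ and another construct $V$.

Whitehill & Ramakrishnan (2019) modelled the outputs on $n$ participants as a uniform point of the sphere $\mathcal T^n$ of centered unit vectors with accuracy $q$. They showed that the expected correlation with $V$ is $qr$. Their formula for the probability of a *false correlation*, one with the wrong sign, can be written as

$$
h(n,q,r)=\Pr[\theta_1\ge t],\qquad t=\frac{|qr|}{\sqrt{(1-q^2)(1-r^2)}},\tag{1}
$$

where $\theta$ is uniform on $\mathcal S^{n-3}$. They also found that trained networks occupy small clusters on $\mathcal T^n$, and they left biased detectors to future work. The difficulty is that a trained detector is a fixed function of the input. If its error is correlated with $V$, recruiting more participants does not help.

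**Motivating example**: Suppose each participant is described by 201 independent standard Gaussian features, and stress depends on one unknown linear combination of them. The standardized test score is $0.37$ times standardized stress, plus an arbitrary function of the direction of the other 200 coordinates. A deep fully connected network is trained to detect stress and reaches $q=0.5$. Geometry alone allows its correlation with the test score to lie anywhere in $qr\pm\sqrt{(1-q^2)(1-r^2)}\approx[-0.62,\,0.99]$.

We know little about the function the network has learned. Neither it nor the test score need be smooth, so concentration inequalities for Lipschitz functions do not apply. We will show that the probability of the wrong sign is still at most $e\cdot h(202,0.5,0.37)$, and is below $0.6\%$, whatever the depth, width or training time.

**Contributions**: (1) We prove a sharp comparison between group orbits and spheres (Proposition 1). (2) We use it to show that the uniform model is extremal for trained detectors, with the nuisance dimension in the role of the number of participants (Propositions 2 and 3). (3) We obtain a significance test that controls false correlations without ground-truth measurements in the study (Proposition 4). (4) We bound the effects of selecting detectors, averaging them, and training them in a biased way (Propositions 5 and 6).

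## 2. Related Work

Leung & Lam (1975) studied the deterministic range of one correlation given two others, and Carlson & Herdman (2012) applied it to proxy measures. Prediction-powered inference (Angelopoulos et al., 2023) and related methods (Egami et al., 2023) correct arbitrary detector errors, but they need ground-truth labels within the study. We use symmetry instead.

Ng (2004) introduced rotation equivariance as a tool for proving limits on learning. Abbe & Boix-Adserà (2022) developed this approach using the second moment of the correlation between one function and a random rotation of another. Second moments on orbits also appear in Barvinok (2002) and Gowers (2008). For our problem they give a false-correlation bound of order $1/\ell$.

Stronger estimates have come from hypercontractivity, on the sphere (Klartag & Regev, 2011) and on compact groups. The closest result to ours is Theorem 2.1 of Ellis, Kindler, Lifshitz & Minzer (2024). For a symmetric set of measure $\alpha\ge e^{-c\ell}$ in $SO(\ell)$, with $\ell$ large, it bounds the nontrivial eigenvalues of the averaging operator by $\sqrt{C\log(1/\alpha)/\ell}$. This yields sub-Gaussian tails with an unspecified constant in the exponent. Sub-Gaussian vectors are in turn dominated in convex order by a constant multiple of a Gaussian (van Handel, 2025).

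These results give the right order of magnitude. We identify the extremal distribution itself, jointly in several directions and with no loss of constants. In particular, we obtain the exact eigenvalue bound for every $\alpha$ and every $\ell\ge5$.

Our proof borrows the generator approach to Stein's method (Barbour, 1990) and the idea of propagating convexity along a diffusion (Hajek, 1985). The additional idea is to compare generators only at an extremal orbit, which is chosen afresh at each time. The passage from convex order to tails with a factor $e$ is a known device (Pinelis, 1998; Bentkus, 2004).

## 3. Modelling assumptions

**Notation**: $\mathcal S^D$ is the unit sphere of $\mathbb R^{D+1}$, and $\theta_{1:k}$ denotes the first $k$ coordinates of a uniform point $\theta$ on a specified sphere. The vector $\gamma\in\mathbb R^k$ is standard Gaussian. For random vectors, $\mathsf x\le_{\rm cx}\mathsf y$ means that $\mathrm E\,\Phi(\mathsf x)\le\mathrm E\,\Phi(\mathsf y)$ for all convex $\Phi:\mathbb R^k\to\mathbb R$.

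A participant has features $X\in\mathbb R^p$, a possibly noisy label $Y$ from a standard instrument, and constructs $U,V$ of mean $0$ and variance $1$. Let $r=\mathrm E[UV]$. A possibly randomized algorithm $\mathcal A$ receives $N$ independent copies of $(X,Y)$ and returns a detector $\mathsf d$. We assume that $\mathsf d$ is an almost surely nonconstant random element of $L^2$ of the law of $X$.

Given $\mathsf d$, let $\rho(\mathsf d,V)$ be the correlation of $\mathsf d(X)$ with $V$ for a fresh participant. Let $\mathsf q=\rho(\mathsf d,U)$, and let $\sigma$ be the standard deviation of $\mathsf d(X)$. These three quantities are random through training. We make two assumptions about the detector and its data.

**(A) Nuisance symmetry**: There is a subspace $\mathcal N\subset\mathbb R^p$ of dimension $\ell\ge5$ such that $(RX,Y,U)$ has the law of $(X,Y,U)$ for every $R\in SO(\mathcal N)$. Here $R$ acts as the identity on $\mathcal N^\perp$.

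The subspace need not be known. For example, (A) holds with $\ell=p-s$ if $X$ is a whitened Gaussian vector and $(Y,U)$ depends on it only through $s$ linear combinations. It also allows arbitrary distributions on $\mathcal N^\perp$ and heavy tails on $\mathcal N$. It places no symmetry requirement on $V$.

**(B) Equivariant training**: For every data set and every $R\in SO(p)$, the detector $\mathcal A\big((Rx_i,y_i)_i\big)\circ R$ has the law of $\mathcal A\big((x_i,y_i)_i\big)$.

This holds for SGD on any network whose input enters only through a fully connected layer with i.i.d. centered Gaussian initialization (Ng, 2004; Abbe & Boix-Adserà, 2022). Moreover, *any* algorithm can be made to satisfy (B): draw a uniform $\mathsf Q\in SO(p)$, and apply it to all inputs during both training and use.

Let $S$ consist of the projection of $X$ onto $\mathcal N^\perp$ and the length of its projection onto $\mathcal N$. We call $V$ **linearly related** to $U$ if

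$$
\mathrm E[V-rU\mid S]=0.
$$

The residual $V-rU$ may still be a function of the same nuisance features that cause the detector's errors.

## 4. Distribution of the correlation of $\mathsf d$ with $V$

We begin with a statement about group orbits that does not use (A) or (B).

**Proposition 1.** *Let a compact Lie group $G$ act continuously by linear isometries on a real Hilbert space $H$. Let $D\ge1$ be an integer such that the stabilizer of every nonzero vector has codimension at least $D$. Let $\mathsf R$ be Haar distributed, let $f\in H$ be a unit vector, and let $T:H\to\mathbb R^k$ be linear with $\|T\|\le1$. Then:*

1. *If $k\le D+1$, then $T\mathsf Rf\le_{\rm cx}\theta_{1:k}$, where $\theta$ is uniform on $\mathcal S^D$.*
2. *For every $k$, we have $T\mathsf Rf\le_{\rm cx}\gamma/\sqrt D$.*

The action of $SO(D+1)$ on $\mathbb R^{D+1}$ attains equality in part 1. It also shows that the variance $1/D$ in part 2 cannot be lowered below $1/(D+1)$.

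*Proof.* By the Peter–Weyl theorem, vectors lying in finite-dimensional invariant subspaces are dense in $H$. Since $\mathrm E\,\Phi(T\mathsf Rf)$ is continuous in $f$, we may assume $\dim H<\infty$.

The Lie algebra $\mathfrak g$ then acts by skew-symmetric matrices. For each unit vector $f$, the space $\{Af:A\in\mathfrak g\}$ is orthogonal to $f$ and has dimension at least $D$. Also $\mathrm E[\mathsf Rf]=0$, because this vector is fixed by $G$. Let $B$ be the closed unit ball of $\mathbb R^k$, and define

$$
\mathcal L_D\Psi(x)=\operatorname{tr}\big[(I-xx^\top)\nabla^2\Psi(x)\big]-D\,x^\top\nabla\Psi(x).
$$

*Step 1: an inequality at an extremal orbit.* Let $\Psi$ be smooth on $\mathbb R^k$ and convex on $B$. Suppose $f$ maximizes $J(f)=\mathrm E\,\Psi(T\mathsf Rf)$ over the unit sphere of $H$, and put $\mathsf x=T\mathsf Rf\in B$. We claim that

$$
\mathrm E\,\mathcal L_D\Psi(\mathsf x)\ge0.\tag{2}
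$$

By Lagrange multipliers, $\nabla J(f)=\kappa f$, where $\kappa=\mathrm E[\mathsf x^\top\nabla\Psi(\mathsf x)]$. Invariance of Haar measure makes $s\mapsto J(e^{sA}f)$ constant for each $A\in\mathfrak g$. Differentiating twice at $s=0$ gives

$$
\nabla^2J(f)[Af,Af]=-\langle\nabla J(f),A^2f\rangle=\kappa\|Af\|^2.
$$

Choose orthonormal vectors $f_1,\dots,f_D$ of the form $Af$, and put $\mathsf y_j=T\mathsf Rf_j$. Summing over these vectors gives

$$
D\kappa=\mathrm E\sum_{j=1}^D\mathsf y_j^\top\nabla^2\Psi(\mathsf x)\,\mathsf y_j.
$$

The vectors $\mathsf Rf,\mathsf Rf_1,\dots,\mathsf Rf_D$ are orthonormal, so

$$
\mathsf x\mathsf x^\top+\sum_{j=1}^D\mathsf y_j\mathsf y_j^\top\preceq TT^*\preceq I.
$$

Since $\nabla^2\Psi(\mathsf x)\succeq0$, it follows that $D\kappa\le\mathrm E\operatorname{tr}[(I-\mathsf x\mathsf x^\top)\nabla^2\Psi(\mathsf x)]$. This is (2).

*Step 2: a maximum principle.* Suppose that $\Phi_\tau(x)$ is smooth in $\tau\ge0$ and $x$, and that on $B$:

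- (i) each $\Phi_\tau$ is convex;
- (ii) $\partial_\tau\Phi_\tau\ge\mathcal L_D\Phi_\tau$;
- (iii) $\Phi_\tau$ converges uniformly to a constant $c$ as $\tau\to\infty$.

The function $M(\tau)=\max_{\|f\|=1}\mathrm E\,\Phi_\tau(T\mathsf Rf)$ is continuous. If $f_\tau$ is a maximizer at time $\tau$, then (ii) and (2) give

$$
\liminf_{s\downarrow0}\frac{M(\tau+s)-M(\tau)}{s}\ge\mathrm E\,(\partial_\tau\Phi_\tau)(T\mathsf Rf_\tau)\ge0.
$$

A continuous function with nonnegative lower right derivative everywhere is nondecreasing. Hence, for every unit vector $f$,

$$
\mathrm E\,\Phi_0(T\mathsf Rf)\le M(0)\le\lim_{\tau\to\infty}M(\tau)=c.\tag{3}
$$

*Step 3: part 2.* Every convex $\Phi$ is an increasing limit of maxima of finitely many affine functions. Each such maximum is the uniform limit of its mollifications. So it suffices to treat smooth convex $\Phi$ whose derivatives of positive order are bounded. Set

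$$
\Phi_\tau(x)=\mathrm E\,\Phi\Big(e^{-D\tau}x+\sqrt{(1-e^{-2D\tau})/D}\;\gamma\Big).
$$

These functions are convex and converge uniformly on $B$ to $\mathrm E\,\Phi(\gamma/\sqrt D)$. They solve the Ornstein–Uhlenbeck equation

$$
\partial_\tau\Phi_\tau=\Delta\Phi_\tau-D\,x^\top\nabla\Phi_\tau=\mathcal L_D\Phi_\tau+x^\top\nabla^2\Phi_\tau\,x\ge\mathcal L_D\Phi_\tau.
$$

Thus (3) proves part 2.

*Step 4: part 1.* Both random vectors lie in $B$, so it suffices to treat polynomials $\Phi$ that are convex on $B$. Indeed, we can mollify a convex function, add $\varepsilon\|x\|^2$, and approximate the result by a polynomial in $C^2(B)$.

If $P$ is a homogeneous polynomial of degree $j$, then $\mathcal L_DP=\Delta P-j(j+D-1)P$. On polynomials of degree at most $\deg\Phi$, the operator $\mathcal L_D$ is therefore triangular. Its eigenvalue $0$ is simple and corresponds to the constants, and all its other eigenvalues are negative. So $\Phi_\tau=e^{\tau\mathcal L_D}\Phi$ satisfies (ii) and (iii).

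On functions of the first $k\le D+1$ coordinates of $\mathcal S^D$, the operator $\mathcal L_D$ is the spherical Laplacian. Hence $\mathrm E\,\Phi_\tau(\theta_{1:k})$ does not depend on $\tau$, and $c=\mathrm E\,\Phi(\theta_{1:k})$.

It remains to check (i). For the derivative $\partial_a$ in a fixed direction $a\in\mathbb R^k$, direct differentiation gives $\partial_a\mathcal L_D=(\mathcal L_{D+2}-D)\partial_a$. Applying this twice,

$$
\partial_a^2\mathcal L_D=(\mathcal L_{D+4}-2D-2)\,\partial_a^2.
$$

Consequently $e^{(2D+2)\tau}\partial_a^2\Phi_\tau$, viewed as a function of the first $k$ coordinates, solves the heat equation on $\mathcal S^{D+4}$. It is nonnegative at $\tau=0$, so it stays nonnegative. Every point of $B$ is the projection of a point of $\mathcal S^{D+4}$. Thus $\partial_a^2\Phi_\tau\ge0$ on $B$ for every $a$, which is (i). Now (3) proves part 1. ∎

To apply Proposition 1 we use a theorem of Montgomery & Samelson (1943): for $\ell\ge5$, every proper closed subgroup of $SO(\ell)$ has codimension at least $\ell-1$. We may therefore take $D=\ell-1$ in *every* representation of $SO(\ell)$ that has no nonzero fixed vector.

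Let $V_1,\dots,V_k$ be standardized constructs, with $r_i=\mathrm E[UV_i]$. Let $\Sigma$ be the covariance matrix of the vector $W$ of residuals $W_i=V_i-r_iU$. For a given detector, let $\bar{\mathsf d}$ be its standardization, and put

$$
\rho_i=\rho(\mathsf d,V_i),\qquad \mathsf b_i=\mathrm E\big[\bar{\mathsf d}(X)\,\mathrm E[V_i\mid S]\big].
$$

The expectation defining $\mathsf b_i$ is over a fresh participant. Write $\boldsymbol\rho$ and $\mathsf b$ for the corresponding vectors.

**Proposition 2.** *Assume (A) and (B), and let $\theta$ be uniform on $\mathcal S^{\ell-1}$. Conditionally on $(\mathsf q,\sigma)$,*

$$
\boldsymbol\rho-\mathsf b\le_{\rm cx}\sqrt{1-\mathsf q^2}\;\Sigma^{1/2}\theta_{1:k}\qquad\text{if }k\le\ell,\tag{4}
$$

$$
\boldsymbol\rho-\mathsf b\le_{\rm cx}\sqrt{\frac{1-\mathsf q^2}{\ell-1}}\;\Sigma^{1/2}\gamma\qquad\text{for every }k.\tag{5}
$$

*If $V_i$ is linearly related to $U$, then $\mathsf b_i=\mathsf q\,r_i$, and hence $\mathrm E[\rho_i\mid\mathsf q]=\mathsf q\,r_i$.*

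*Proof.* Let $G=SO(\mathcal N)$ act on $L^2$ of the law of $X$ by $Rf=f\circ R^{-1}$. By (A), this is a continuous action by isometries. Its averaging projection is $\Pi f=\mathrm E[f(X)\mid S]$. The space $H=\ker\Pi$ has no nonzero fixed vector.

Fix the detector, and let $\mathsf g=\bar{\mathsf d}-\Pi\bar{\mathsf d}\in H$. By (A), rotating the detector does not change its correlation with $U$. Therefore $\mathrm E[(\Pi\bar{\mathsf d})U]=\mathsf q$, which gives

$$
\mathrm E[\mathsf g(X)U]=0,\qquad\|\mathsf g\|^2=1-\|\Pi\bar{\mathsf d}\|^2\le1-\mathsf q^2.
$$

Since $\mathsf b_i=\mathrm E[(\Pi\bar{\mathsf d})V_i]$, we have $\boldsymbol\rho-\mathsf b=\mathrm E[\mathsf g(X)W]$. If $\mathrm E[W_i\mid S]=0$, we also have $\mathsf b_i=\mathsf q\,r_i$.

Define $T_0f=\Sigma^{-1/2}\mathrm E[f(X)W]$, using the pseudoinverse if necessary. For each unit vector $a$, the variable $a^\top\Sigma^{-1/2}W$ has variance at most $1$. Hence $\|T_0\|\le1$ by Cauchy–Schwarz. As $W$ lies in the range of $\Sigma$ almost surely,

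$$
\boldsymbol\rho-\mathsf b=\Sigma^{1/2}T_0\mathsf g.
$$

By (A), rotating the training inputs by an element of $G$ preserves the law of the training set. By (B), the law of $\mathsf d$ is then $G$-invariant. We may therefore replace $\mathsf d$ by $\mathsf R\mathsf d$, with $\mathsf R$ Haar distributed and independent. This leaves $(\mathsf q,\sigma,\mathsf b)$ unchanged and replaces $\mathsf g$ by $\mathsf R\mathsf g$.

Now condition on the original $\mathsf d$. If $\mathsf g=0$, both claims are Jensen's inequality. Otherwise, apply Proposition 1 with

$$
D=\ell-1,\qquad f=\frac{\mathsf g}{\|\mathsf g\|},\qquad T=\frac{\|\mathsf g\|}{\sqrt{1-\mathsf q^2}}\,T_0.
$$

Linear maps preserve convex order. Averaging over $\mathsf d$ given $(\mathsf q,\sigma)$ completes the proof. ∎

The right side of (4) is exactly the error distribution of the uniform model on $\mathcal T^{\ell+2}$, for constructs with the same correlation matrix. That model therefore bounds the expected value of every convex loss.

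Inequality (5) covers a scientist who explores many linearly related constructs. Taking $\Phi(x)=\max_i|x_i|$ shows that the expected largest deviation from $\mathsf q\,r_i$ is at most $\sqrt{2\log(2k)/(\ell-1)}$.

**Example**: Let $X\sim N(0,I_p)$ and $U=X_1$, and let $Y$ be $U$ plus independent noise, so that $\ell=p-1$. Let the $V_i$ be linear in $X$, and train by ridge regression. Then

$$
\bar{\mathsf d}(X)=\mathsf qX_1+\sqrt{1-\mathsf q^2}\;\theta^\top(X_2,\dots,X_p).
$$

By invariance, $\theta$ is uniform given $(\mathsf q,\sigma)$. Hence (4) holds with equality in distribution. At a given accuracy, no nonlinear detector is worse than this linear one.

## 5. Probability of false correlations

From now on, assume (A) and (B), and let $V$ be linearly related to $U$. For $r\ne0$, a false correlation is the event $r\,\rho(\mathsf d,V)\le0$. The remaining proofs are in the appendix.

**Proposition 3.** *Let $0<|r|<1$. For almost every value $q\in(0,1)$ of $\mathsf q$, with $t$ as in (1),*

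$$
\Pr[\text{false correlation}\mid\mathsf q=q]\le\min\big\{e\cdot h(\ell+2,q,r),\ e^{-\ell t^2/2}\big\}.
$$

*In the ridge regression example, the probability equals $h(\ell+2,q,r)$.*

Thus $h$ gives the worst case to within a factor $e$, for every such accuracy and effect size and every $\ell\ge5$.

Continuous symmetry is essential here. With $X$ and $U$ as in the example, let $V=rX_1+\sqrt{1-r^2}X_2$. Consider the detector $qX_1\pm\sqrt{1-q^2}X_{\mathsf j}$, with a uniform sign and a uniform index $\mathsf j\in\{2,\dots,p\}$. Its law is invariant under signed permutations of the nuisance coordinates. Its correlation with $V$ has the same mean and variance as in the uniform model. Yet when $q^2+r^2<1$, it gives a false correlation with probability $1/(2\ell)$, which is not exponentially small.

### 5.1 Accounting for the sampling of participants

A real study observes a sample covariance, so it has sampling error as well as detector bias. Suppose that $\mathsf d$ takes values in $[0,1]$, and that $V$ is the standardization of a score in $[0,1]$. Let $\mathsf C_n$ be the unbiased sample covariance of the detector and this score over $n\ge2$ fresh independent participants.

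**Proposition 4.** *If $r\le0$, then for every $\delta\in(0,1)$,*

$$
\Pr\left[\mathsf q\ge0\ \text{ and }\ \mathsf C_n\ge\sqrt{\Big(\frac1{2n}+\frac1{8\ell}\Big)\log\frac1\delta}\,\right]\le\delta.
$$

*The same bound holds for $-\mathsf C_n$ if $r\ge0$.*

The threshold requires only a lower bound on $\ell$. Ordinary significance tests omit the term in $1/\ell$, and some such term is needed. In the ridge regression example with $r=0$, the detector's population correlation with $V$ is $\sqrt{1-\mathsf q^2}\,\theta_1$. Unless the detector is perfect, an ordinary test finds this spurious correlation significant with probability tending to $1$ as $n$ grows.

### 5.2 Case Studies

Whitehill & Ramakrishnan considered $(q,r)=(0.57,-0.497)$ for electrodermal activity and $(q,r)=(0.50,0.37)$ for student engagement. These give $t^2\approx0.158$ and $t^2\approx0.0529$. By Proposition 3, the probability of a false population correlation is below $5\%$ once $\ell\ge38$ and $\ell\ge114$, respectively. These numbers illustrate the bound. We do not claim that the sensors in those studies satisfy (A) and (B).

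## 6. Coverage and bias when training a detector

Our guarantees do not require trained detectors to cover $\mathcal T^n$. In the ridge regression example, all possible output vectors for $n$ given participants lie in a subspace of dimension at most $p$. Changing the random seed has no effect there, since all the randomness comes from the training set. The next result describes what retraining and selection can do, and what happens when the training data are unrepresentative.

**Proposition 5.** *Let $0<|r|<1$, and let $\mathsf d^{(1)},\dots,\mathsf d^{(m)}$ be produced by algorithms satisfying (B), with accuracies $\mathsf q_1,\dots,\mathsf q_m$.*

1. *For any dependence between the detectors, the probability that some detector of accuracy at least $q\in(0,1)$ gives a false correlation is at most $m\,e\,h(\ell+2,q,r)$.*
2. *If the training sets and seeds are independent, then for every $a>0$,*
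$$
\Pr\Big[\Big|\frac1m\sum_{j=1}^m\big(\rho(\mathsf d^{(j)},V)-\mathsf q_jr\big)\Big|\ge a\Big]\le2\exp\Big(-\frac{m\ell a^2}{2(1-r^2)}\Big).
$$
3. *Suppose instead that a detector's $N$ training examples come from an arbitrary law whose KL divergence from the law of $(X,Y)$ is at most $\varepsilon$. With correlations still evaluated in the original population,*
$$
\big|\mathrm E[\rho(\mathsf d,V)-\mathsf q\,r]\big|\le\sqrt{2N\varepsilon(1-r^2)/\ell}.
$$

Part 1 applies even when the scientist chooses a detector after looking at $V$. At fixed $q$ and $r$, such a search needs exponentially many training runs in $\ell$ to have a substantial chance of reversing the sign.

Bias can also be described geometrically. Suppose that the rotation in the proof of Proposition 2 is confined to a subset of $SO(\ell)$. The largest resulting bias can be computed exactly.

**Proposition 6.** *Let $\ell\ge5$, and let $E\subset SO(\ell)$ have Haar measure $\alpha\in(0,1)$. Choose $s$ so that $\Pr[\theta_1\ge s]=\alpha$, where $\theta$ is uniform on $\mathcal S^{\ell-1}$. In every continuous orthogonal representation without nonzero fixed vectors,*

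$$
\sup_{\|f\|=1}\big\|\mathrm E[\mathsf Rf\mid\mathsf R\in E]\big\|\le\mathrm E[\theta_1\mid\theta_1\ge s]\le\sqrt{\frac{2\log(1/\alpha)}{\ell}}.
$$

*The first inequality is an equality for $E=\{R:R_{11}\ge s\}$, both on $\mathbb R^\ell$ and on the mean-zero subspace of $L^2(SO(\ell))$.*

In other words, among all subsets of $SO(\ell)$ of a given measure, the set $\{R_{11}\ge s\}$ generates a random walk with the smallest spectral gap. This is the exact form, for $SO(\ell)$, of the estimate of Ellis et al. discussed in Section 2.

## 7. Conclusions

We studied how the errors of a trained detector distort the correlations measured with it. We showed that: (1) The sphere is extremal in convex order among representations of compact Lie groups with a given minimal orbit dimension. (2) Under nuisance symmetry and equivariant training, the uniform model is therefore the exact worst case, with $n$ replaced by $\ell+2$. For linearly related constructs, its expected correlation $qr$ remains exact, and its false-correlation formula is the worst case to within a factor $e$. (3) A significance test can protect against false correlations by allowing for a variance term of order $1/\ell$.

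**Limitations and future work**: Raw face images do not satisfy (A), and convolutional networks do not satisfy (B). Enforcing (B) by a random rotation may reduce accuracy. If $V$ is not linearly related to $U$, Proposition 2 still controls the fluctuations, but their center $\mathsf b$ can have the wrong sign. Our probabilities are over training: once a detector is deployed, its bias for a given $V$ is shared by all studies of that population. We have not determined the best constant in place of $e$, or the extremal distribution when both the detector and $V$ must be binary.

## 8. Appendix

Throughout, $\theta$ is uniform on $\mathcal S^{\ell-1}$. The odd moments of $\theta_1$ vanish, and

$$
\mathrm E\,\theta_1^{2j}=\frac{(2j-1)!!}{\ell(\ell+2)\cdots(\ell+2j-2)}\le\frac{(2j-1)!!}{\ell^j}.
$$

Hence $\mathrm E\,e^{\lambda\theta_1}\le e^{\lambda^2/(2\ell)}$. Together with (4), this gives, for all real $\lambda$,

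$$
\mathrm E\big[e^{\lambda(\rho(\mathsf d,V)-\mathsf qr)}\mid\mathsf q,\sigma\big]\le\exp\frac{\lambda^2(1-\mathsf q^2)(1-r^2)}{2\ell}.\tag{6}
$$

### 8.1 Proof of Proposition 3

Condition on $\mathsf q=q$, and put

$$
\mathsf x=-\operatorname{sign}(r)\,\frac{\rho(\mathsf d,V)-qr}{\sqrt{(1-q^2)(1-r^2)}}.
$$

A false correlation is the event $\mathsf x\ge t$. By (4) and the symmetry of $\theta_1$, we have $\mathsf x\le_{\rm cx}\theta_1$. Chernoff's bound gives $\Pr[\mathsf x\ge t]\le e^{-\ell t^2/2}$.

For the other bound, let $F(s)=\Pr[\theta_1\ge s]$. The density of $\theta_1$ is proportional to $(1-s^2)^{(\ell-3)/2}$ on $[-1,1]$. This density is log-concave, so $F$ is log-concave.

Suppose $t<1$, and put $\lambda=-F'(t)/F(t)>0$. Then $F(s)\le F(t)e^{-\lambda(s-t)}$ for all real $s$. With $a=t-1/\lambda$,

$$
\Pr[\mathsf x\ge t]\le\lambda\,\mathrm E(\mathsf x-a)_+\le\lambda\,\mathrm E(\theta_1-a)_+=\lambda\int_a^\infty F(s)\,ds\le e\,F(t).
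$$

If $t\ge1$, apply this bound at thresholds increasing to $1$ to get probability $0$. Finally, $F(t)=h(\ell+2,q,r)$ by (1). In the ridge regression example, $\mathsf x$ has the law of $\theta_1$. ∎

### 8.2 Proof of Proposition 4

Let $d_i,v_i\in[0,1]$ be the detector output and the score of participant $i$. Then

$$
\mathsf C_n=\frac1{n(n-1)}\sum_{i<j}(d_i-d_j)(v_i-v_j).
$$

For fixed $a,b\in[0,1]$, the range of $(x-a)(y-b)$ over $[0,1]^2$ has length $\max\{a,b,1-a,1-b\}\le1$. Changing one participant therefore changes $\mathsf C_n$ by at most $1/n$.

Let $\sigma_V$ be the standard deviation of the score. The bounded differences inequality (McDiarmid, 1989) gives

$$
\mathrm E\big[e^{\lambda(\mathsf C_n-\sigma\sigma_V\rho(\mathsf d,V))}\mid\mathsf d\big]\le e^{\lambda^2/(8n)}.
$$

Since $\sigma\sigma_V\le1/4$, combining this with (6) yields

$$
\mathrm E\,e^{\lambda(\mathsf C_n-\sigma\sigma_V\mathsf qr)}\le\exp\Big[\frac{\lambda^2}{2}\Big(\frac1{4n}+\frac1{16\ell}\Big)\Big].
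$$

If $r\le0$ and $\mathsf q\ge0$, then $\mathsf C_n-\sigma\sigma_V\mathsf qr\ge\mathsf C_n$. Chernoff's bound proves the claim. The case $r\ge0$ is symmetric. ∎

### 8.3 Proof of Proposition 5

The threshold $t$ in (1) increases with $q$, and a detector with $\mathsf q=1$ never gives a false correlation. Part 1 therefore follows from Proposition 3 and a union bound.

By (6), the variable $\mathsf z=\rho(\mathsf d,V)-\mathsf qr$ satisfies $\log\mathrm E\,e^{\lambda\mathsf z}\le\lambda^2(1-r^2)/(2\ell)$. Independence and Chernoff's bound give part 2.

For part 3, the joint law of the training set and seed has KL divergence at most $N\varepsilon$ from its original law. Write $\mathrm E'$ for expectation under the new law. The variational formula for KL divergence gives

$$
\lambda\,\mathrm E'[\mathsf z]\le N\varepsilon+\frac{\lambda^2(1-r^2)}{2\ell}\qquad\text{for all real }\lambda.
$$

Optimizing over $\lambda$ of either sign finishes the proof. ∎

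### 8.4 Proof of Proposition 6

For unit vectors $f$ and $g$, put $\mathsf x=\langle\mathsf Rf,g\rangle$. By Proposition 1, $\mathsf x\le_{\rm cx}\theta_1$. Hence

$$
\mathrm E[\mathsf x\mid\mathsf R\in E]\le s+\frac{\mathrm E(\mathsf x-s)_+}{\alpha}\le s+\frac{\mathrm E(\theta_1-s)_+}{\alpha}=\mathrm E[\theta_1\mid\theta_1\ge s]=:\mu.
$$

Taking the supremum over $f$ and $g$ gives the first inequality. Jensen's inequality gives $e^{\lambda\mu}\le\alpha^{-1}e^{\lambda^2/(2\ell)}$, and the choice $\lambda=\ell\mu$ gives the second.

For equality on $\mathbb R^\ell$, take $f=g$ to be the first basis vector. On $L^2(SO(\ell))$, with the action by left translation, take $f(Q)=g(Q)=\sqrt\ell\,Q_{11}$. In both cases $\mathsf x=\mathsf R_{11}$, which has the law of $\theta_1$. ∎
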